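# THE HESSIAN TEST FOR $\mathscr F$-CONVEXITY: A COUNTEREXAMPLE AND GLOBAL CRITERIA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ben-Tal and Ben-Israel stated that a $C^2$ function on $R^n$ is strictly $\mathscr F$-convex if its generalized Hessian is positive definite and its $\mathscr F$-gradient is one to one and proper. We disprove this for every $n\ge2$ by a real analytic example whose $\mathscr F$-gradient is the identity. In the plane, the family in the example realizes every slope outside one half-line.

We then consider nondegenerate $C^2$ families whose dual maps are one to one. For these the statement is true if all values and slopes are realized. If the dual maps also have convex ranges, a $C^2$ function is $\mathscr F$-convex exactly when its generalized Hessian is positive semidefinite. No Ma–Trudinger–Wang condition and no growth condition on the function is needed.

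## Introduction

Consider an $(n+1)$-parameter family $\mathscr F$ of functions on $R^n$. Ben-Tal and Ben-Israel (1976), cited below as BB, call $f$ *$\mathscr F$-convex* if at every point some member of $\mathscr F$ touches $f$ while lying everywhere below it. A necessary condition is that the generalized Hessian $H$ be positive semidefinite. BB give two converses on $R^n$: Theorem 5.5, one of their two main second order results, and Corollary 6.7, for separable families. We ask how far such converses can go.

Section 2 fixes the terminology and describes the later literature. There the general converses rest on the curvature condition of Ma, Trudinger and Wang (2005).

Section 3 shows that Theorem 5.5 of BB is false for all $n\ge2$.

Section 4 proves a converse without any curvature condition. It applies to regular families whose dual maps are bijections of $R^n$, and to complete regular families whose dual maps are one to one with convex range. The first class includes the families generated by any superlinear convex $C^2$ function with nonsingular Hessian, and by the squared distance of any Hadamard manifold. The proof is topological. It recovers the compactness that $R^n$ lacks by letting the parameters vary.

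Section 5 proves Theorem 5.5 of BB for complete regular families with one to one dual maps. Our planar counterexample misses these hypotheses by a single half-line of slopes.

Section 6 removes separability from Corollary 6.7 of BB for complete regular families whose matrix $J_0$ is everywhere positive semidefinite. An example shows that this sign condition cannot be relaxed by any positive angle.

## 2. Definitions and requirements on $\mathscr F$

**2.1 Definitions.** The members of $\mathscr F$ are written
$$F_\ell(x)=F(y,\eta;x),\qquad x\in R^n,\quad \ell=(y,\eta)\in X^*\times R,$$
where $X^*\subset R^n$ is open. Our $(y,\eta)$ is the $(x^*,\xi^*)$ of BB. The subscripts $x,y,\eta,\xi,p,w$ denote derivatives.

The member $F_\ell$ is *tangent* to $f$ at $x$ if it has the same value and gradient as $f$ there. It is a *support* at $x$ if $F_\ell(x)=f(x)$ and $F_\ell\le f$ on $R^n$. A support of a differentiable function is tangent to it. The function $f$ is *strictly* $\mathscr F$-convex if each point has a support that meets $f$ nowhere else. The *sections* of $f$ are the open sets
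$$S(\ell)=\{x: f(x)<F_\ell(x)\}.$$

**2.2 Regular families.** We call $\mathscr F$ *regular* if:

- $F$ is jointly $C^2$;
- $F_\eta<0$, and $\eta\mapsto F(y,\eta;x)$ maps $R$ onto $R$;
- the matrix $J_0$ with entries $F_{x_iy_j}-F_{x_i\eta}F_{y_j}/F_\eta$ is everywhere nonsingular.

The equation $F(y,\eta;x)=\xi$ then has a $C^2$ solution $\eta=F^I(x,\xi;y)$, and
$$S(y,\eta)=\{x:\eta<F^I(x,f(x);y)\}.\tag{2.1}$$
The *dual map* of $\ell$ is $x\mapsto Q(x;\ell)=-F_y/F_\eta$. Differentiation gives
$$F^I_x=-F_x/F_\eta,\qquad F^I_\xi=1/F_\eta,\qquad F^I_y=Q,\qquad Q_x=J_0^T/|F_\eta|.\tag{2.2}$$

**2.3 The class $\mathbf A$.** As in BB, $\mathscr F\in\mathbf A$ means that, for each $x$, the map $\ell\mapsto(F,F_x)$ is a bijection onto a set $Z\subset R\times R^n$ independent of $x$. We call $\mathscr F$ *complete* if moreover $Z=R\times R^n$.

For $\mathscr F\in\mathbf A$ and $f\in C^2(R^n)$, write $f\approx\mathscr F$ if $(f,f_x)$ takes its values in $Z$. Then $f$ has exactly one tangent member at each $x$. Its parameter $y$ is the *$\mathscr F$-gradient* $x_f^*(x)$. The *generalized Hessian* is $H(x)=f_{xx}-F_{xx}$, evaluated for that member at $x$.

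**2.4 The statement in question.** Theorem 5.5 of BB concerns $C^2$ families in $\mathbf A$ that decrease strictly in $\eta$, and $C^2$ functions $f\approx\mathscr F$. It asserts that $f$ is strictly $\mathscr F$-convex if

(T1) $x_f^*:R^n\to R^n$ is one to one, and inverse images of bounded sets are bounded;

(T2) $H(x)$ is positive definite for every $x$.

**2.5 Notes.** These families reappear in optimal transport as the generating functions of Trudinger (2014). Injectivity of the dual maps is his condition G1\*.

Let $A(x,\xi,p)$ be the Hessian at $x$ of the member with value $\xi$ and slope $p$ there. The weak *Ma–Trudinger–Wang (MTW) condition* requires $p\mapsto\langle A(x,\xi,p)h,h\rangle$ to be convex along segments orthogonal to $h$. Under it, together with convexity hypotheses on the domains, local generalized convexity implies global generalized convexity. For families $\phi(x,y)-\eta$, see Trudinger and Wang (2009a), Kim and McCann (2010), Villani (2009, Theorem 12.46) and Loeper and Trudinger (2020, Theorem 1.2). For general dependence on $\eta$, under further hypotheses, see Trudinger (2014, Lemma 2.1) and Loeper and Trudinger (2021).

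Trudinger and Wang (2009b) verify global support for the smooth solutions of a boundary value problem on bounded, suitably convex domains. Without the MTW condition, Glaudo (2018) treats functions satisfying a smallness assumption, and Abedin and Kitagawa (2021) treat perturbations of MTW costs.

## 3. A counterexample

Let
$$V=R^2\setminus\{(t,0):t\le0\},\qquad U=\{w\in R^2: w_1>0\ \text{ or }\ w_2<0\}.$$
These are the open sectors with polar angles in $(-\pi,\pi)$ and $(-\pi,\pi/2)$ respectively. In polar coordinates on $V$ define
$$v(p)=\tfrac12r^2k(\theta)^2,\qquad k(\theta)=1-\sin(\theta/2).$$

**3.1 Lemma.** *The Hessian $v_{pp}$ is positive definite on $V$, and $v_p$ is a real analytic diffeomorphism of $V$ onto $U$.*

*Proof.* Put $e=(\cos\theta,\sin\theta)$ and $a=ke+k'e'$. On $(-\pi,\pi)$ we have $k>0$ and $k+k''=1-\frac34\sin(\theta/2)>0$. Since $a'=(k+k'')e'$,
$$v_p=rk\,a,\qquad v_{pp}=aa^T+k(k+k'')\,e'e'^T .$$
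The vectors $a$ and $e'$ are independent, so $v_{pp}$ is positive definite.

The polar angle of $v_p$ is $\omega=\theta+\arctan(k'/k)$, and $\omega'=k(k+k'')/|a|^2>0$. As $\theta\to-\pi$ we have $k'/k\to0$, and as $\theta\to\pi$ we have $k'/k\to-\infty$. Thus $\omega$ increases from $-\pi$ to $\pi/2$. The map $v_p$ is nonzero and homogeneous of degree one, so it is a bijection of $V$ onto $U$. Its derivative is nonsingular. □

**3.2 Lemma.** *There is a real analytic diffeomorphism $\Phi:R^2\to U$ with $\Phi'(x)^TV=V$ for every $x$.*

*Proof.* On $U$, the function $m(w)=|w|+w_1-w_2$ is positive and $\partial m/\partial w_2<0$. The vertical slice of $U$ at $w_1$ is $R$ if $w_1>0$, and $(-\infty,0)$ otherwise. At the lower end of a slice, $m\to\infty$. At the upper end, $m\to w_1$ in the first case and $m\to0$ in the second.

Hence $w_2-\log m(w)$ increases from $-\infty$ to $\infty$ on every slice, with positive derivative. So $w\mapsto(w_1,\,w_2-\log m(w))$ is an analytic diffeomorphism of $U$ onto $R^2$. Let $\Phi$ be its inverse. Since $\Phi_1(x)=x_1$,
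$$\Phi'(x)^Tp=(p_1+\alpha(x)p_2,\ \beta(x)p_2),\qquad\beta>0 .$$
This linear isomorphism fixes the axis $p_2=0$ pointwise, so it maps $V$ onto $V$. □

**3.3 Theorem.** *For every $n\ge2$ there are a real analytic regular family $\mathscr F\in\mathbf A$ with $X^*=R^n$, and a real analytic $f\approx\mathscr F$, such that:*

(a) *$x_f^*(x)=x$ and $H(x)$ is positive definite for all $x\in R^n$;*

(b) *$Z=R\times V\times R^{n-2}$, every dual map is one to one, and the weak MTW condition holds;*

(c) *there is a nonempty open set at no point of which $f$ has a support.*

*In particular, (T1) and (T2) do not imply $\mathscr F$-convexity.*

*Proof.* First let $n=2$. By the lemmas, $\Psi=(v_p)^{-1}\circ\Phi$ is an analytic diffeomorphism of $R^2$ onto $V$. Define
$$F(y,\eta;x)=\langle\Phi(x),\Psi(y)\rangle-\eta,\qquad f(x)=v(\Psi(x)).\tag{3.1}$$
Here $J_0=\Phi'(x)^T\Psi'(y)$ is nonsingular, and $Q=\Psi'(y)^T\Phi(x)$ is one to one in $x$. By Lemma 3.2, $y\mapsto F_x=\Phi'(x)^T\Psi(y)$ is a bijection onto $V$ for each $x$. So $\mathscr F\in\mathbf A$ and $Z=R\times V$. The matrix $F_{xx}$ is linear in $\Psi(y)$, hence in the slope $F_x$. This proves (b).

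Let $u=v\circ(v_p)^{-1}$ on $U$, so that $f=u\circ\Phi$. For $w=v_p(p)$, Euler's identity gives $u(w)=\langle w,p\rangle-v(p)$. Consequently $u_w(w)=p$ and $u_{ww}=v_{pp}^{-1}$. Thus $f_x=\Phi'(x)^T\Psi(x)$, and the tangent member at $x$ is $\ell=(x,v(\Psi(x)))$. The terms containing $\Phi''$ cancel in $f_{xx}-F_{xx}$, leaving
$$H(x)=\Phi'(x)^Tu_{ww}(\Phi(x))\,\Phi'(x).$$
This proves (a).

For this $\ell$, and with $p=\Psi(x)$ and $q=\Psi(z)$,
$$f(z)-F_\ell(z)=v(q)-\langle v_p(q),p\rangle+v(p).\tag{3.2}$$
Suppose the polar angle of $p$ lies in $(2\pi/3,\pi)$. Then $p_1<0$ and $v(p)<|p|^2/2<2p_1^2$. Let $q$ tend to $(p_1,0)$ from the lower half-plane. Since $k(-\pi)=2$ and $k'(-\pi)=0$, we get $v(q)\to2p_1^2$ and $v_p(q)\to(4p_1,0)$. So (3.2) tends to $v(p)-2p_1^2<0$. The only tangent member at $x$ is therefore not a support, which proves (c).

For $n>2$, add $\sum_{i>2}x_iy_i$ to $F$ and $\frac12\sum_{i>2}x_i^2$ to $f$. □

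**3.4 Example.** Adding the missing slopes to (3.1) gives the family $\langle\Phi(x),y\rangle-\eta$, $y\in R^2$. It is regular and complete, and its dual maps are one to one with range $U$. The function $f$ has the same tangent members as before, so it satisfies (T2) and is not $\mathscr F$-convex. Now $x_f^*=\Psi$ is one to one and omits exactly a half-line.

**3.5 Notes.** The proof in BB shows correctly that $z\mapsto F^I(z,f(z);x_f^*(x))$ has a single critical point, a strict local maximum. It then concludes that the maximum is global. This step is valid for $n=1$. For $n\ge2$ it needs control at infinity (see Rosenholtz and Smylie (1985)), and Theorem 3.3 shows that (T1) does not supply such control.

## 4. Sufficiency of the Hessian test

Throughout this section $\mathscr F$ is regular, its dual maps are one to one, and one of the following holds:

(G1) every dual map has range $R^n$;

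(G2) $\mathscr F$ is complete and every dual map has convex range.

We also fix $f\in C^2(R^n)$ satisfying

(H) $f_{xx}(x)-F_{xx}(\ell;x)$ is positive semidefinite whenever $F_\ell$ is tangent to $f$ at $x$.

Homology is singular homology with coefficients in $\mathbf k=\mathbb Z/2$. A space is *acyclic* if it has the homology of a point.

We shall show that nonempty sections are acyclic. A nonbounding cycle in a section will force a change of homology in degree greater than $n$ for a function of $(x,y)$. Condition (H) allows such a change only in degree $n$. We need three lemmas, of which the first is standard.

**4.1 Lemma.** *Let $D\subset R^n$ be an open ball, and let $\Omega\subset R^n\times D$ be open, with slices $\Omega_y\subset R^n$.*

(a) *Suppose $H_j(\Omega_y)=0$ for all $j>i$ and $y\in D$. Then $H_{n+i}(\Omega)$ is isomorphic to the space of compactly supported sections of a sheaf on $D$ with stalks $H_i(\Omega_y)$. The sheaf and the isomorphism are natural for inclusions of such sets $\Omega$. For a product $O\times D$ the sheaf is constant.*

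(b) *If every slice is acyclic, so is $\Omega$.*

*Proof.* Poincaré duality gives $H_j(M)\cong H_c^{\dim M-j}(M)$ for manifolds, naturally for open inclusions (Hatcher (2002), Theorem 3.35). The projection $\pi:\Omega\to D$ has a natural Leray spectral sequence
$$H_c^a(D;R^b\pi_!\mathbf k)\Rightarrow H_c^{a+b}(\Omega).$$
By base change, $(R^b\pi_!\mathbf k)_y=H_c^b(\Omega_y)\cong H_{n-b}(\Omega_y)$, and these sheaves are constant for a product (Kashiwara and Schapira (1990), §§2.5–2.6).

In (a) the sheaves with $b<n-i$ vanish. Hence $H_{n+i}(\Omega)\cong H_c^{n-i}(\Omega)\cong\Gamma_c(D;R^{n-i}\pi_!\mathbf k)$. In (b) the inclusion $\Omega\subset R^n\times D$ induces isomorphisms on all stalks, hence on $H_c^*$, and hence on homology. □

Let $\rho$ be $C^2$ near a point $y_1\in X^*$, and put
$$E(x,y)=\rho(y)-F^I(x,f(x);y).$$
For open balls $D'\subset D$ centred at $y_1$, and for $\varepsilon>0$, let
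$$\Omega=\{E<0,\ y\in D\},\qquad\Omega'=\{E<0,\ y\in D'\},\qquad\Omega'_\varepsilon=\{E<\varepsilon,\ y\in D'\}.$$
By (2.1), the slice of $\{E<t\}$ at $y$ is $S(y,\rho(y)-t)$.

**4.2 Lemma.** *Let $\ell_1=(y_1,\rho(y_1))$. Suppose that $\rho_y(y_1)=Q(x_1;\ell_1)$ for some $x_1$, and that $E_{yy}(x_1,y_1)$ is negative definite. Then there are arbitrarily small balls $D'\subset D$, and an $\varepsilon>0$, such that:*

(a) *for $q\ge n$, a class in $H_q(\Omega')$ that vanishes in $\Omega'_\varepsilon$ also vanishes in $\Omega$;*

(b) *if $F_{\ell_1}$ is tangent to $f$ at $x_1$, then $H_n(\Omega'_\varepsilon,\Omega')\ne0$.*

*Proof.* By (2.2),
$$E_x=(f_x-F_x)/|F_\eta|,\qquad E_y=\rho_y-Q,\tag{4.1}$$
where $F$ and $Q$ are taken at the parameter $(y,\rho(y)-E(x,y))$. Put $P=(x_1,y_1)$. Then $P$ is a critical point with $E(P)=0$ exactly when $F_{\ell_1}$ is tangent to $f$ at $x_1$. Call this the tangent case.

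In the tangent case, $E_{xx}(P)=(f_{xx}-F_{xx})/|F_\eta|$ is positive semidefinite by (H), and $E_{xy}(P)=-J_0/|F_\eta|$ is nonsingular. The Schur complement $E_{xx}-E_{xy}E_{yy}^{-1}E_{yx}$ is therefore positive definite. So $P$ is nondegenerate, of index exactly $n$.

*A gradient bound.* Choose a closed ball $B$ about $x_1$, a small ball $D$ and $\delta>0$ so that the band
$$W=\{(x,y):y\in\overline D,\ |E|\le\delta\}$$
contains no critical point with $x\in B$, except $P$ in the tangent case.

The map $(x,\ell)\mapsto(Q(x;\ell),\ell)$ is open, by (2.2). Hence, after shrinking $D$ and $\delta$, there is $\kappa>0$ with the following property. Whenever $y\in\overline D$ and $|\eta-\rho(y)|\le\delta$, the set $Q(B;y,\eta)$ contains the ball of radius $\kappa$ about $\rho_y(y)$.

Since dual maps are one to one, (4.1) gives $|E_y|\ge\kappa$ at all points of $W$ with $x\notin B$. The rest of $W$ is compact. Thus $|\nabla E|$ has a positive lower bound on $W$, once a neighbourhood of $P$ is removed in the tangent case.

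*A deformation.* In the tangent case, the Morse lemma for $C^2$ functions (Mawhin and Willem (1989), Chapter 8) gives continuous coordinates $(s,t)\in R^n\times R^n$ near $P$ in which $E=|s|^2-|t|^2$. Let $D'$ have half the radius of $D$. Take open coordinate balls $N_0\Subset N_1\Subset N\subset R^n\times D'$ centred at $P$. In the other case let these three sets be empty.

Let $c>0$ be a lower bound for $|\nabla E|$ on $W\setminus N_1$. Choose a $C^1$ function $0\le\chi\le1$ that vanishes on $N_0$ and where $|E|\ge\delta$, and equals $1$ on $\{|E|\le\delta/2\}\setminus N_1$. The field $-\chi\nabla E/|\nabla E|$ is locally Lipschitz on $R^n\times D$ and has norm at most $1$.

Take $\tau>0$ smaller than the radius of $D'$ and than the distance from $N_1$ to the complement of $N$. Put $\varepsilon=\min(\delta/2,c\tau)$. Trajectories starting in $R^n\times D'$ exist in $R^n\times D$ up to time $\tau$, and $E$ does not increase along them. A trajectory from $\Omega'_\varepsilon$ that meets $N_1$ ends in $N$. One that avoids $N_1$ lowers $E$ at rate at least $c$ while $E\ge0$, so it ends in $\Omega$. The time-$\tau$ map is thus a map of pairs
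$$\Theta:(\Omega'_\varepsilon,\Omega')\to(\Omega\cup N,\Omega).$$
It fixes the points of $N_0$, and its restriction $\Omega'\to\Omega$ is homotopic to the inclusion.

*Conclusion.* In the tangent case $N$ is contractible and $N\cap\Omega\simeq S^{n-1}$. By excision, $H_j(\Omega\cup N,\Omega)$ is then $\mathbf k$ for $j=n$ and zero otherwise. In either case $H_q(\Omega)\to H_q(\Omega\cup N)$ is injective for $q\ge n$. Applying $\Theta$ gives (a).

For (b), take a smaller coordinate ball $N'\subset N_0\cap\Omega'_\varepsilon$ about $P$. The inclusion $(N',N'\cap\Omega)\to(\Omega\cup N,\Omega)$ is an isomorphism on $H_n\cong\mathbf k$. By means of $\Theta$, it factors through $(\Omega'_\varepsilon,\Omega')$. □

The next lemma is the only place where (G1) or (G2) is used.

**4.3 Lemma.** *Let $K$ be a nonempty compact subset of a closed ball $B_0$. Let $\Sigma$ be a nonempty, relatively closed subset of the open set $\mathcal N=\{\ell:K\subset S(\ell)\}$. Suppose that $B_0\not\subset S(\ell)$ for all $\ell\in\Sigma$. Then there are $\ell_1=(y_1,\eta_1)\in\Sigma$ and a $C^2$ function $\rho$ near $y_1$ such that:*

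- *$\rho(y_1)=\eta_1$, and $\eta\ge\rho(y)$ for all $(y,\eta)\in\Sigma$ near $\ell_1$;*
- *$\rho_y(y_1)$ lies in the range of $Q(\cdot\,;\ell_1)$.*

*Proof.* Fix $\ell_0=(y_0,\eta_0)\in\Sigma$.

*Assume* (G1). Take a closed ball $Y$ about $y_0$ with $Y\times\{\eta_0\}\subset\mathcal N$. Then $Y\times(-\infty,\eta_0]\subset\mathcal N$. By (2.1), points of $\Sigma$ over $Y$ satisfy $\eta\ge\min_{B_0\times Y}F^I(x,f(x);y)$. So $\Sigma\cap(Y\times(-\infty,\eta_0])$ is compact.

Let $\eta+\Lambda|y-y_0|^2$ attain its minimum $m\le\eta_0$ over this set at $\ell_1$. For large $\Lambda$, the point $y_1$ is interior to $Y$. Take $\rho(y)=m-\Lambda|y-y_0|^2$. The condition on $\rho_y$ is automatic.

*Assume* (G2). Let $B$ be the closed ball concentric with $B_0$ whose radius is larger by $1$. Put
$$\mu(\ell)=\min\Big\{\min_K(F_\ell-f),\ \min_B(F_\ell-f)+C\Big\},$$
where $C>0$ is so large that $\gamma=\mu(\ell_0)/4>0$. The set $\Sigma_0=\{\ell\in\Sigma:\mu(\ell)\ge\gamma\}$ is closed in $X^*\times R$. We claim that it is compact.

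Let $M=C+\max_B|f|$ and $\ell\in\Sigma_0$. Then $F_\ell\ge-M$ on $B$, and $F_\ell(z_0)\le f(z_0)\le M$ for some $z_0\in B_0$. So $F_\ell(z)+3M|z-z_0|^2$ attains its minimum over $|z-z_0|\le1$ at an interior point $z$. At that point $|F_\ell|\le M$ and $|F_x|\le6M$. By regularity and completeness, $(x,\ell)\mapsto(x,F,F_x)$ is a bijective local diffeomorphism onto $R^{2n+1}$. Hence $\ell$ stays in a fixed compact set, proving the claim.

By uniform continuity on $\Sigma_0\times B$, we can choose finitely many points $z_j\in B$ and constants $c_j$ so that $\min_j(F_\ell(z_j)-c_j)$ is within $\gamma/2$ of $\mu$ on $\Sigma_0$. For large $\Lambda$, the $C^2$ function
$$\tilde\mu(\ell)=-\Lambda^{-1}\log\sum_j\exp\big(-\Lambda(F_\ell(z_j)-c_j)\big)$$
is then within $\gamma$ of $\mu$ on $\Sigma_0$. Let $\ell_1$ maximize $\tilde\mu$ on $\Sigma_0$. Then $\mu(\ell_1)\ge\mu(\ell_0)-2\gamma>\gamma$, so $\Sigma$ and $\Sigma_0$ coincide near $\ell_1$.

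At $\ell_1$ we have $\tilde\mu_\eta=\sum\lambda_jF_\eta(z_j)<0$ and $\tilde\mu_y=\sum\lambda_jF_y(z_j)$, with weights $\lambda_j>0$. Near $\ell_1$, the set $\{\tilde\mu\le\tilde\mu(\ell_1)\}$ therefore has the form $\{\eta\ge\rho(y)\}$, where $\rho$ is $C^2$ and
$$\rho_y(y_1)=\frac{\sum\lambda_j|F_\eta(z_j)|\,Q(z_j;\ell_1)}{\sum\lambda_j|F_\eta(z_j)|}.$$
This point belongs to the convex range of $Q(\cdot\,;\ell_1)$. □

**4.4 Theorem.** *Let $\mathscr F$ be regular, with one to one dual maps, and assume (G1) or (G2). Let $f\in C^2(R^n)$ satisfy (H). Then every nonempty section of $f$ is acyclic, and every member tangent to $f$ is a support. If all the matrices in (H) are positive definite, each support meets $f$ at one point only.*

*Proof. Sections.* Suppose some nonempty section is not acyclic. Let $i\ge0$ be the largest degree in which any section has nonzero reduced homology. Then Lemma 4.1(a) applies to all open sets whose slices are sections or empty.

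Choose a reduced $i$-cycle $\alpha$ that does not bound in some $S(\ell_0)$. Let $O$ be a bounded open set containing its support, with $K=\overline O\subset S(\ell_0)$, and let $B_0\supset K$ be a closed ball. Define
$$\Sigma=\{\ell\in\mathcal N:\alpha\text{ does not bound in }S(\ell)\}.$$
Chains have compact support, so $\Sigma$ is closed in $\mathcal N$. Since $\alpha$ bounds in $B_0$, Lemma 4.3 applies. It gives $\ell_1=(y_1,\eta_1)$, $\rho$ and $x_1$ with $\rho_y(y_1)=Q(x_1;\ell_1)$.

Subtract a large positive multiple of $|y-y_1|^2$ from $\rho$. Then $E_{yy}(x_1,y_1)$ is negative definite, and $(y,\rho(y))\in\mathcal N\setminus\Sigma$ for all $y\ne y_1$ near $y_1$. Apply Lemma 4.2 with $D$ inside this neighbourhood.

We have $O\times D'\subset\Omega'$. So $\alpha$ defines a section over $D'$ of the sheaf attached to $\Omega'$ in Lemma 4.1(a). Its germ at $y$ is the class of $\alpha$ in $H_i(S(y,\rho(y)))$, which is nonzero exactly when $y=y_1$. The section thus has compact support, and it defines a class $\zeta\in H_{n+i}(\Omega')$.

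The image of $\zeta$ in $\Omega$ is nonzero, because $\Omega$ has the same slice at $y_1$. On the other hand, $(y_1,\eta_1-t)\in\mathcal N\setminus\Sigma$ for small $t>0$, and the sets $S(y_1,\eta)$ grow as $\eta$ decreases. Hence $\alpha$ bounds in $S(y_1,\eta_1-\varepsilon)$, and the image of $\zeta$ in $\Omega'_\varepsilon$ is zero. This contradicts Lemma 4.2(a).

*Supports.* Suppose that $\ell_1=(y_1,\eta_1)$ is tangent to $f$ at $x_1$ and is not a support, so that $S(\ell_1)\ne\emptyset$. For large $\Lambda$, Lemma 4.2 applies to
$$\rho(y)=\eta_1+\langle Q(x_1;\ell_1),y-y_1\rangle-\Lambda|y-y_1|^2 .$$
If $D$ is small, all slices of $\Omega'$ and $\Omega'_\varepsilon$ over $D'$ are nonempty, hence acyclic. By Lemma 4.1(b) both sets are acyclic. So $H_n(\Omega'_\varepsilon,\Omega')=0$, contradicting Lemma 4.2(b).

*Strictness.* Assume the matrices in (H) are positive definite. Each point where a support $(y,\eta)$ meets $f$ is then a strict local maximum of $z\mapsto F^I(z,f(z);y)$, with value $\eta$. Two such points would lie in different components of $S(y,\eta-t)$ for small $t>0$. But this set is acyclic. □

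**4.5 Corollary.** *Let $\mathscr F\in\mathbf A$ satisfy the hypotheses of Theorem 4.4, and let $f\in C^2(R^n)$, $f\approx\mathscr F$. Then $f$ is $\mathscr F$-convex if and only if $H$ is everywhere positive semidefinite. If $H$ is everywhere positive definite, $f$ is strictly $\mathscr F$-convex.*

*Proof.* Necessity is the second order condition at a minimum of $f-F_\ell$ (BB, Theorem 5.1(a)). The rest is Theorem 4.4. □

**4.6 Examples.** (a) Let $F=-L(x-y)-\eta$, where $L\in C^2(R^n)$ has positive definite Hessian and $L(z)/|z|\to\infty$ as $|z|\to\infty$. Then $\nabla L$ is a diffeomorphism of $R^n$, and $Q=-F_x=\nabla L(x-y)$. So Corollary 4.5 applies to every $f\in C^2(R^n)$.

The MTW condition need not hold. For $L(z)=\sum\cosh z_i$ we have $A=-\operatorname{diag}\big((1+p_i^2)^{1/2}\big)$. If $n\ge2$ and $h=(1,1,0,\dots,0)$, then $\langle Ah,h\rangle$ is strictly concave in the direction $(1,-1,0,\dots,0)$.

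(b) Let $d$ be the distance of a Hadamard manifold, identified with $R^n$ by a diffeomorphism, and let $F=-\frac12d(x,y)^2-\eta$. Then $Q$ and $F_x$ are the covectors dual to $\exp_y^{-1}x$ and $\exp_x^{-1}y$. Again Corollary 4.5 applies to every $C^2$ function, with no lower bound on the curvature.

**4.7 Notes.** Raising a member until two components of a section meet is a device of Trudinger and Wang (2009a) and Loeper and Trudinger (2020). There the MTW condition makes the sections locally convex. Those methods also cover nonsmooth functions, which ours does not.

Deducing convexity from acyclic sections goes back to Aumann (1936). The use of a parameter to gain compactness is in the spirit of Struwe (1988). Testing the support of a sheaf section against a touching hypersurface is borrowed from microlocal sheaf theory (Kashiwara and Schapira (1990)). The treatment of a nonproper Fourier transform in Tamarkin (2008) suggested that properness could be avoided here.

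## 5. A corrected theorem

**5.1 Theorem.** *Let $\mathscr F$ be regular and complete, with $X^*=R^n$ and one to one dual maps. If $f\in C^2(R^n)$ satisfies (T1) and (T2), then $f$ is strictly $\mathscr F$-convex.*

*Proof.* Write $T=x_f^*$. Differentiating the tangency equations shows that $T$ is $C^1$, with $T'=J_0^{-1}H$ (BB, Lemma 6.2). By (T1) and (T2), $T$ is one to one and its range is open and closed. So $T$ is a diffeomorphism of $R^n$.

We pass to the local transform of $f$, as in Trudinger (2014, §3):
$$g(y)=F^I(x,f(x);y),\qquad x=T^{-1}(y).$$
Since $x$ is a critical point of $z\mapsto F^I(z,f(z);y)$,
$$g_y(y)=F^I_y(x,f(x);y)=Q(x;y,g(y)).\tag{5.1}$$
In particular $g\in C^2(R^n)$.

Let $\mathscr F^*$ consist of the functions $y\mapsto F^I(x,\xi;y)$, with parameters $(x,\xi)\in R^n\times R$. By (2.2), its dual maps are
$$y\mapsto-F^I_x/F^I_\xi=F_x\big(y,F^I(x,\xi;y);x\big).$$
They have derivative $J_0$, and they are bijections of $R^n$ because $\mathscr F$ is complete. So $\mathscr F^*$ is regular and satisfies (G1).

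The member $(x,\xi)$ is tangent to $g$ at $y$ exactly when $F^I(x,\xi;y)=g(y)$ and $Q(x;y,g(y))=g_y(y)$. By (5.1) and the injectivity of $Q$, this means $x=T^{-1}(y)$ and $\xi=f(x)$. At such a point, the derivative of $z\mapsto F^I_y(z,f(z);y)$ is $Q_x$. Differentiating (5.1) therefore gives
$$g_{yy}-F^I_{yy}=Q_x\,(T')^{-1}=J_0^TH^{-1}J_0/|F_\eta|,$$
which is positive definite.

Theorem 4.4, applied to $\mathscr F^*$ and $g$, yields $g(y)>F^I(z,f(z);y)$ whenever $y\ne T(z)$. For $y=T(x)$, this says that $F(y,g(y);z)<f(z)$ for all $z\ne x$. □

**5.2 Notes.** Theorem 5.1 assumes no convexity of the dual ranges. It is sharp in two respects. In the plane, Theorem 3.3 shows that the slopes of $\mathscr F$ cannot be allowed to miss a half-line. Example 3.4 shows the same for the range of $x_f^*$. We do not know whether injectivity of the dual maps can be dropped from Theorem 5.1.

## 6. Families that are not separable

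Corollary 6.7 of BB assumes that $F=\sum F^i(y_i,x_i)-\eta$, so that $J_0$ is diagonal, and that $J_0$ is positive definite. It is derived there from Theorem 5.5. For complete regular families, the next theorem gives an independent proof and uses only the sign of $J_0$. The matrix $J_0$ need not be symmetric.

**6.1 Theorem.** *Let $\mathscr F$ be regular and complete, and suppose that*
$$\langle J_0(\ell;x)h,h\rangle\ge0\qquad\text{for all }\ell,\ x,\ h.\tag{6.1}$$
*Then $f\in C^2(R^n)$ is $\mathscr F$-convex if and only if $H$ is everywhere positive semidefinite. If $H$ is everywhere positive definite, $f$ is strictly $\mathscr F$-convex.*

*Proof.* By (2.2) and (6.1), each dual map is a continuous monotone map on $R^n$. Such a map is maximal monotone. Hence its fibres are convex, and its range lies between a convex set and the closure of that set (Rockafellar and Wets (1998), 12.7, 12.8 and 12.41).

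A dual map is also a local diffeomorphism, so its fibres are discrete and its range is open. It is therefore one to one with convex range. Thus (G2) holds, and Corollary 4.5 applies. □

**6.2 Example.** Let $n\ge2$ and $\varepsilon>0$. We show that Theorem 6.1 fails if (6.1) is weakened to
$$\langle J_0h,h\rangle\ge-\varepsilon\,|J_0^Th|\,|h|.\tag{6.2}$$

Choose $0<\delta<\frac12$ with $2\delta/(1-2\delta)\le\varepsilon$, and let $b(w)=(w_1,\,w_2+\delta w_1^2,\,w_3,\dots,w_n)$. Define
$$\varphi(x)=b(\tanh x_1,\dots,\tanh x_n),\qquad F=\langle\varphi(x),y\rangle-\eta,\quad y\in R^n.$$
This family is regular and complete. We have $J_0^T=\varphi'=(I+N)\Delta$, where $\Delta$ is a positive diagonal matrix and $\|N\|\le2\delta$. So $\langle J_0h,h\rangle\ge-2\delta|\Delta h||h|$ and $|J_0^Th|\ge(1-2\delta)|\Delta h|$, which gives (6.2).

Let $\psi\ge0$ be a smooth convex function on $R$ that vanishes exactly on $(-\infty,1+\delta/4]$. On $\varphi(R^n)$ put
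$$u(w)=\begin{cases}\frac12|w|^2+\Lambda\psi(w_2),&w_1>0,\\[2pt] \frac12|w|^2,&w_1\le0.\end{cases}$$
Points of $\varphi(R^n)$ with $w_2>1+\delta/4$ have $|w_1|>\frac12$. Hence $u$ is smooth and $u_{ww}\ge I$. For $f=u\circ\varphi$, the matrix $H=\varphi'^Tu_{ww}\varphi'$ is positive definite.

However, the points $w^\pm=(\pm\frac34,\,1+\frac\delta2,\,0,\dots,0)$ lie in $\varphi(R^n)$, and
$$u(w^-)-u(w^+)-\langle u_w(w^+),w^--w^+\rangle=\tfrac98-\Lambda\psi(1+\delta/2).$$
For large $\Lambda$ this is negative, so $f$ has no support at $\varphi^{-1}(w^+)$.

Taking $\varphi=b$ on the cube $(-1,1)^n$ instead gives the same failure with $\|J_0-I\|\le2\delta$. So in Theorem 6.1 the domain $R^n$ cannot be replaced by a cube, even for families arbitrarily close to the affine one.
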